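# Random Walks on Polytopes: Dikin Walk Mixes in $n(m-n)$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a polytope in $\mathbb R^n$ given by $m$ inequalities. Kannan and Narayanan proved that Dikin walk on $K$ mixes from a warm start in $O(mn)$ steps. We show that the worst case is $\Theta(n(m-n))$ for all $m>n$. More generally, if $K$ is cut out of an orthant or a box by $k$ equations, the spectral gap is $\Omega(1/(n(k+1)))$, whatever the number of inequalities. The reason is that the Poincaré constant of the Dikin metric is $O(k+1)$.

An analytic center with random weights gives a start from which $O(n(m-n)\ln\binom mn)$ steps suffice. When $m-n$ is bounded this is $O(n\ln n)$, against the earlier $O(n^3\ln n)$ from the analytic center. On doubly stochastic matrices the walk mixes from a warm start in $O(n\ln n)$ steps, which is optimal up to the logarithm. The factor $m$ in the random walk algorithm for linear programming likewise becomes $m-n+2$.

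## 1 Introduction

Dikin walk was introduced by Kannan and Narayanan [9]. From a point $x$ of a polytope, it proposes a random point of the Dikin ellipsoid at $x$ and applies a Metropolis filter. Their bound $O(mn)$ is a product of two factors. The factor $n$ comes from the size of a step. The factor $m$ comes from the isoperimetry of the Dikin metric, which they deduce from an inequality of Lovász [17] for the cross ratio. This paper determines the second factor.

We write polytopes in the form

$$K=\{x\in\mathbb R^N:\ Ax=b,\ \ x_j\in I_j\ \text{ for } 1\le j\le N\}.\tag{1}$$

Here $A$ has $k$ independent rows, and each $I_j$ is a closed bounded interval or a closed half-line. We assume that $K$ is bounded and has a point with every $x_j$ interior to $I_j$. Its dimension is $n=N-k\ge1$, and its $m$ inequalities correspond to the endpoints of the $I_j$.

Any polytope given by $m$ inequalities in $\mathbb R^n$ takes the form (1), with $k=m-n$, when its slacks are used as coordinates. This change of coordinates does not alter the walk. Our main conclusions are as follows.

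1. The number of equations replaces the number of inequalities in the mixing time. The walk is exactly that of [9].
2. The resulting bound $n(m-n)$ is attained, up to a universal constant, for every $m>n$.
3. From a suitable random center, the start costs a factor $\ln\binom mn$ in place of $n\ln m$.

Sachdeva and Vishnoi [20] gave a short proof of the bound $O(mn)$ for Gaussian proposals, and Laddha, Lee and Vempala [14] placed it in a general framework. Weighted barriers reduce the dependence on $m$ when $m\gg n$ [6]. The best such bounds we know are $\tilde O(n^2)$ [7, 18]. None of these bounds is below $n^2$.

Longer steps in the Dikin metric give $\tilde O(mn^{3/4})$ for the geodesic walk [15] and $\tilde O(mn^{2/3})$ for Riemannian Hamiltonian Monte Carlo [16]. Both bounds retain the isoperimetric factor $m$, although experiments on polytopes of the form (1) show much faster mixing [12]. Annealing removes the need for a warm start at a cost of $\tilde O(mn)$ steps [13]. See [8] for further recent work on sampling polytopes.

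Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $0<\epsilon\le1/2$. A distribution is *$M$-warm* if its density relative to the stationary distribution is at most $M$. The *chord ratio* $s$ of an interior point $x_0$ is the supremum of $|p-x_0|/|q-x_0|$ over chords $\overline{pq}$ through $x_0$.

**Theorem 1.** *Dikin walk on the polytope (1) has spectral gap at least $c/(n(k+1))$. It is within variation distance $\epsilon$ of uniform after*

$$Cn(k+1)\ln\frac M\epsilon$$

*steps from an $M$-warm start, and after $Cn(k+1)\left(n\ln(sm)+\ln\frac1\epsilon\right)$ steps from a point of chord ratio $s$.*

**Theorem 2.** *For all $m>n\ge1$, there is a polytope given by $m$ inequalities in $\mathbb R^n$ on which the spectral gap is at most $C/(n(m-n))$. From some 2-warm start, the walk stays at variation distance at least $c$ from uniform for $cn(m-n)$ steps.*

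**Theorem 3.** *Let $K\subset\mathbb R^n$ have slacks $\ell_1,\dots,\ell_m$, and let $z_1,\dots,z_m$ be independent standard exponential variables. The maximizer $x_0$ of $\sum_i z_i\ln\ell_i(x)$ is $\binom mn$-warm. Hence $Cn(m-n)\left(\ln\binom mn+\ln\frac1\epsilon\right)$ steps suffice from $x_0$.*

#### 1.0.1 Running times

A step costs $O(N(k+1)^2)$ arithmetic operations. Theorem 3 also requires one weighted analytic center, which we treat as computed exactly. Its bound of $\tilde O(n(m-n)^2)$ steps improves on the annealing bound of [13] when $m-n\ll\sqrt m$.

Our results concern Dikin walk and its metric. We do not claim that this walk is the fastest sampler, or that the bounds from non-warm starts are optimal. When $m\ge2n$, Theorem 2 rules out any improvement on $mn$ in terms of $m$ and $n$ alone. Theorem 1 can still help there: a hyperplane section of a cube has $m=2n+2$ and mixes from a warm start in $O(n)$ steps.

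### 1.1 Applications

#### 1.1.1 Contingency tables

The motivating example in [9] is the polytope of nonnegative tables with prescribed row and column sums. For $p\times p$ tables, $n=(p-1)^2$ and $k=2p-1$. Theorem 1 lowers the warm start bound from $O(n^2)$ to $O(n^{3/2})$ for all positive margins. For equal margins, more is true.

**Theorem 4.** *Let $K$ be the polytope of $p\times p$ doubly stochastic matrices, $p\ge3$, and suppose $M/\epsilon\le n^a$. From an $M$-warm start, Dikin walk is within $\epsilon$ of uniform after $C_a\,n\ln n\,\ln(M/\epsilon)$ steps, where $C_a$ depends only on $a$.*

#### 1.1.2 Linear programming

The affine interior point algorithm of [9] performs one random walk on a projective image of the feasible region. We recall it in Section 4.

**Theorem 5.** *Let $B$ be an $m\times n$ matrix and $\mathbf c$ an objective such that $\Omega=\{y:By\le\mathbf 1,\ |\mathbf c^Ty|\le1\}$ is bounded. Let $s$ be the chord ratio of the origin in $\Omega$, and let $0<\delta\le1/2$. If $\Omega$ has a point with $\mathbf c^Ty=1$, then after*

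$$t=\left\lceil Cn^2(m-n+2)\ln\frac{(m+2)s}{\epsilon\delta}\right\rceil$$

*steps the algorithm returns $y\in\Omega$ with $\mathbf c^Ty\ge1-\epsilon$, with probability at least $1-\delta$.*

#### 1.1.3 Other walks in the Dikin metric

Suppose a chain is reversible for the uniform distribution, and its transition laws have constant overlap at points within Dikin distance $\delta$. The cross ratio argument gives relaxation time $O(1+m/\delta^2)$. Theorem 6 and Lemma 5 below give $O(1+(k+1)/\delta^2)$ for every such chain.

#### 1.1.4 Why the number of equations appears

At each point of $K$, the equations distribute a total leverage of $k$ among the coordinates. A coordinate of small leverage moves almost freely, and we prove a Hardy inequality for it with a universal constant. Only $O(k)$ coordinates have large leverage, although which ones they are changes from point to point. A second inequality controls any $O(k)$ coordinates without keeping track of their identity.

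We combine the two through the integrated Bochner method [1]. Klartag [10] and Kolesnikov and Milman [11] used Bochner formulas for Hessian and related metrics to prove weighted Poincaré inequalities on convex sets. Barthe and Wolff [2] studied spectral gaps of gamma variables conditioned on one equation. The parameter $m-n$ also governs the volume estimate of Barvinok and Rudelson [3].

## 2 Sampling with Dikin Walk

### 2.1 Preliminaries

Write $D_\eta$ for the derivative along $\eta$. The Dikin norm at an interior point $x$ is given by

$$\|\eta\|_x^2=\eta^TH(x)\eta=\sum_{i=1}^m\frac{(D_\eta\ell_i)^2}{\ell_i(x)^2}.$$

Let $\|DF\|_x^*=\sup\{D_\eta F(x):\|\eta\|_x\le1\}$. Put $r=3/40$ and $\mathcal D_x=\{y:\|y-x\|_x\le r\}$. One step from $x$ is as follows.

---
1. With probability $1/2$, do nothing.
2. Otherwise draw $y$ uniformly from $\mathcal D_x$.
3. If $x\in\mathcal D_y$, move to $y$ with probability $\min(1,\operatorname{vol}\mathcal D_x/\operatorname{vol}\mathcal D_y)$. In all other cases remain at $x$.
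---

Let $T_x$ be the law of this step and $T$ the Markov operator. The Dirichlet form is $\mathcal E(f)=\frac12\mathbb E(f(x_0)-f(x_1))^2$, with $x_0$ stationary.

Laziness makes $T$ positive semidefinite, so $\operatorname{Var}(Tf)\le\operatorname{Var}f-\mathcal E(f)$. Suppose $\Gamma\ge1$ and $\operatorname{Var}f\le\Gamma\mathcal E(f)+\beta\|f\|_\infty^2$ for all bounded $f$. The relative densities $f_t$ from an $M$-warm start remain at most $M$, so iteration gives

$$4\,d_{TV}(t)^2\le\operatorname{Var}f_t\le Me^{-t/\Gamma}+\beta M^2.\tag{2}$$

The *frame at $x$* is a system of affine coordinates in $\mathbb R^n$ with $x=0$ and $H(x)=I$. In it, $\ell_i(w)/\ell_i(0)=1+w_i$, where $w_i:=\langle a_i,w\rangle$ and $\sum_ia_ia_i^T=I$. Thus $|a_i|\le1$ and $\sum_i|a_i|^2=n$. For $w$ uniform in $\mathcal D_0$ and any fixed $z$, the moments of a ball give

$$\mathbb E\langle w,z\rangle^2\le\frac{r^2|z|^2}n,\qquad \mathbb E\sum_iw_i^4\le\frac{3r^4}n.\tag{3}$$

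The function $V=\frac12\ln\det H$ is convex [22], and $\operatorname{vol}\mathcal D_x$ is proportional to $e^{-V(x)}$. In the frame, the gradient of $V$ at $0$ is $-\sum_i|a_i|^2a_i$, which has length at most $\sqrt n$.

If $x$ has chord ratio $s$, then $|w_i|\le s$ for all $w\in K$. Therefore

$$\operatorname{vol}K\le(s\sqrt m/r)^n\operatorname{vol}\mathcal D_x.\tag{4}$$

### 2.2 Poincaré inequality

The main result of this section is the following.

**Theorem 6.** *Let $\mu\in\mathbb R^N$, and let $\pi$ have density proportional to $e^{-\langle\mu,x\rangle}$ on the polytope (1). Every bounded locally Lipschitz function $F$ on the interior of $K$ satisfies*

$$\operatorname{Var}_\pi F\le C(k+1)\,\mathbb E_\pi(\|DF\|_x^*)^2.$$

We first fix notation. Let $1/d_j$ be the sum of the reciprocal distances from $x_j$ to the one or two endpoints of $I_j$, and put $\theta_j=d_j'(x_j)$. In both cases,

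$$|\theta_j|\le1,\qquad d_jd_j''=-\tfrac12(1-\theta_j^2).\tag{5}$$

Define

$$G=\operatorname{diag}(d_j),\qquad Q=GA^T(AG^2A^T)^{-1}AG,\qquad P=I-Q,$$

with $Q=0$ if $k=0$. Then $P$ is the orthogonal projection onto $G^{-1}\ker A$. The *leverage* of coordinate $j$ is $\tau_j=Q_{jj}$. We have

$$\sum_j\tau_j=k,\qquad \sum_lQ_{jl}^2=\tau_j\le1.$$

Let $\partial_j$ be the derivative along the vector field $GPe_j$, and put $\nabla f=(\partial_1f,\dots,\partial_Nf)$. Then $P\nabla f=\nabla f$, and

$$D_\eta f=\langle\nabla f,G^{-1}\eta\rangle\qquad(\eta\in\ker A).\tag{6}$$

Since $\|\eta\|_x\le|G^{-1}\eta|$, we have $|\nabla f|\le\|Df\|_x^*$.

Expectations are with respect to $\pi$. So is the divergence: $\operatorname{div}\zeta$ is the trace of $D\zeta$ on $\ker A$, minus $\langle\mu,\zeta\rangle$. Every $\eta\in\ker A$ equals $\sum_l(\eta_l/d_l)GPe_l$, so

$$\operatorname{div}\zeta=\sum_l\frac{\partial_l\zeta_l}{d_l}-\langle\mu,\zeta\rangle.\tag{7}$$

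For smooth $f$ with compact support in the interior of $K$, put

$$v=\nabla f,\qquad \xi=Gv,\qquad Lf=\operatorname{div}\xi,\qquad X=\mathbb E|v|^2,\qquad Y=\mathbb E(Lf)^2.$$

*Proof of Theorem 6.* Lemmas 2 and 3 below give a universal $C_1\ge1$ such that

$$\mathbb E\sum_j\left(\tfrac14-C_1\tau_j\right)v_j^2\le Y,\qquad \mathbb E\frac{\|v\|_3^3}{|v|}\le10\sqrt{XY}.$$

The quotient is taken to be $0$ where $v=0$. Call $j$ *heavy at $x$* if $\tau_j(x)>\tau_0:=1/(8C_1)$, and let $J=J(x)$ be the set of heavy coordinates. The first inequality gives

$$X/8\le Y+C_1\,\mathbb E\sum_{j\in J}v_j^2.$$

Fix $h\ge0$ and let $E_h=\{x:|J(x)|>h\}$. Outside $E_h$, Hölder's inequality gives

$$\sum_{j\in J}v_j^2\le h^{1/3}\|v\|_3^2=h^{1/3}\left(\frac{\|v\|_3^3}{|v|}\right)^{2/3}|v|^{2/3}.$$

By Hölder's inequality again, the right side has expectation at most $(100hX^2Y)^{1/3}$. Young's inequality now yields

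$$X\le C(1+h)Y+C\,\mathbb E\left[|v|^2\mathbf 1_{E_h}\right].\tag{8}$$

For $h=k/\tau_0$ the set $E_h$ is empty, so $X\le C(k+1)Y$.

The metric $|G^{-1}\eta|$ on the interior of $K$ is complete, because each $\ln\ell_i$ is 1-Lipschitz for it. On a complete weighted manifold, the operator $L$ is essentially self-adjoint on smooth compactly supported functions [1, Section 3.2]. Its form domain contains all bounded locally Lipschitz functions of finite energy.

Hence $\langle f,-Lf\rangle\le C(k+1)\|Lf\|^2$ on the whole domain of $L$. The spectrum of $-L$ therefore misses the interval $(0,1/(C(k+1)))$. The kernel consists of the constants, since $K$ is connected. Thus $\operatorname{Var}F\le C(k+1)\,\mathbb E|\nabla F|^2$. □

Let $S$ be the $N\times N$ matrix with entries $S_{jl}=\partial_l\xi_j/d_j$, and let $\|S\|$ be its Frobenius norm.

**Lemma 1.** $Y=\mathbb E\|S\|^2=\sum_j\mathbb E\left[|\nabla\xi_j|^2/d_j^2\right]$.

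*Proof.* The logarithm of the density is affine, so two integrations by parts give

$$\mathbb E(\operatorname{div}\xi)^2=\mathbb E\operatorname{tr}\left((D\xi)^2\right).$$

The matrix $S=G^{-1}(D\xi)GP$ satisfies $S=PSP$, and on the range of $P$ it is similar to $D\xi$. So $\operatorname{tr}((D\xi)^2)=\operatorname{tr}(S^2)$, and it remains to check that $S$ is symmetric.

By (6), $\langle G^{-2}\xi,\eta\rangle=D_\eta f$ for constant $\eta\in\ker A$. Differentiating along $\eta'\in\ker A$ gives

$$\langle SG^{-1}\eta',G^{-1}\eta\rangle=D_{\eta'}D_\eta f+2\sum_j\frac{\theta_j\xi_j\eta_j\eta_j'}{d_j^3},$$

which is symmetric in $\eta$ and $\eta'$. □

The next lemma is the central step. The equations exert a force on each coordinate, and this force need not be bounded. We choose a test field for which the forces on all the other coordinates cancel exactly.

**Lemma 2.** *There is a universal $C_1\ge1$ such that, for each $j$ and each smooth compactly supported $\varphi$,*

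$$\mathbb E\frac{|\nabla\varphi|^2}{d_j^2}\ge\mathbb E\left[\left(\tfrac14-C_1\tau_j\right)\frac{\varphi^2}{d_j^2}\right].$$

*Consequently $Y\ge\mathbb E\sum_j(\frac14-C_1\tau_j)v_j^2$.*

*Proof.* The second claim follows from the first and Lemma 1, on taking $\varphi=\xi_j$.

For a smooth $\mathbb R^N$-valued function $w$, expand $\mathbb E[|\nabla\varphi-\varphi Pw|^2/d_j^2]\ge0$ and integrate the cross term by parts. This gives

$$\mathbb E\frac{|\nabla\varphi|^2}{d_j^2}\ge\mathbb E\frac{U\varphi^2}{d_j^2},\qquad U=2\theta_j(Pw)_j-\operatorname{div}(GPw)-|Pw|^2.\tag{9}$$

We shall find $w$ with $U\ge\frac14-C_1\tau_j$ everywhere. All constants hidden in $O(\cdot)$ are universal.

*Derivatives of the projection.* We have $\partial_lG=\Lambda_lG$, where $\Lambda_l$ is the diagonal matrix with entries $\theta_aP_{al}$. Therefore

$$\partial_lQ=\Lambda_lQ+Q\Lambda_l-2Q\Lambda_lQ=P\Lambda_lQ+Q\Lambda_lP.\tag{10}$$

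By (5), $\partial_l\theta_a=-\frac12(1-\theta_a^2)P_{al}$. We shall use the bounds

$$\sum_l|Q_{jl}||P_{jl}|\le2\tau_j,\qquad\sum_{l,a}|Q_{jl}|\,Q_{la}^2\,|Q_{aj}|\le\tau_j.\tag{11}$$

The first follows from $P=I-Q$. The second holds because the symmetric nonnegative matrix $(Q_{la}^2)$ has row sums at most 1, and so has operator norm at most 1.

*The force.* Define vectors $g$ and $q$ by

$$g_l=\theta_l(1-\tau_l),\qquad q=Qg+\tfrac12PG\mu.$$

By (10) and $PQ=0$, we have $\sum_l\partial_lP_{la}=-(Qg)_a$. So (7) gives

$$\operatorname{div}(GPe_a)=(Pg)_a-(Qg)_a-(PG\mu)_a=g_a-2q_a.\tag{12}$$

*The test field.* Abbreviate $\tau=\tau_j$ and $\theta=\theta_j$. Set

$$w=\omega e_j+u,\qquad \omega=\tfrac12\theta+q_j,\qquad u_l=\theta_lQ_{jl}^2.$$

Note that $|u|\le\|u\|_1\le\tau$. By (12),

$$\operatorname{div}(GPw)=\partial_j\omega+(g_j-2q_j)\omega+\sum_l\partial_lu_l+\langle u,g\rangle-2\langle u,q\rangle.\tag{13}$$

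Clearly $\langle u,g\rangle=O(\tau)$. By (10),

$$|\partial_lQ_{jl}|\le4|Q_{jl}|+2\sum_a|Q_{ja}|Q_{al}^2.$$

Since $|\partial_lu_l|\le\frac12Q_{jl}^2+2|Q_{jl}||\partial_lQ_{jl}|$, it follows from (11) that $\sum_l\partial_lu_l=O(\tau)$.

Next, differentiating $q$ by means of (10) gives

$$\partial_jq=(\Lambda_j-2Q\Lambda_j)q+Q\Lambda_jg+Q\,\partial_jg.$$

We take the $j$th coordinate of each of the three terms. The first is exactly

$$\theta(1-3\tau)q_j+2\langle u,q\rangle.$$

The second is $O(\tau)$ by (11). For the third, (10) gives

$$|\partial_jg_l|\le|\partial_j\theta_l|+|\partial_j\tau_l|\le3|P_{lj}|+2Q_{lj}^2+2\sum_aQ_{la}^2|Q_{aj}|,$$

so it too is $O(\tau)$ by (11). Hence

$$\partial_j\omega=-\tfrac14(1-\theta^2)+\theta q_j+2\langle u,q\rangle+O(\tau(1+|q_j|)).$$

On substituting in (13), the two terms involving $\langle u,q\rangle$ cancel. What remains is

$$\operatorname{div}(GPw)=-\tfrac14(1-\theta^2)+\theta q_j+(\theta-2q_j)\omega+O(\tau(1+|q_j|)).$$

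*Conclusion.* We also have $(Pw)_j=\omega+O(\tau(1+|q_j|))$ and $|Pw|^2\le\omega^2+O(\tau(1+|q_j|))$. Thus

$$\begin{aligned}U&\ge\tfrac14(1-\theta^2)-\theta q_j+(\theta+2q_j)\omega-\omega^2-C\tau(1+|q_j|)\\&=\tfrac14+q_j^2-C\tau(1+|q_j|).\end{aligned}$$

Since $C\tau|q_j|\le q_j^2+C^2\tau/4$, the lemma follows. □

**Lemma 3.** $\mathbb E\left[\|v\|_3^3/|v|\right]\le10\sqrt{XY}$.

*Proof.* Define $z\in\mathbb R^m$ by $z_i=D_\xi\ell_i/\ell_i$. Each coordinate $j$ contributes one or two entries to $z$, whose absolute values sum to $|v_j|$. So $|z|\le|v|$ and $\|z\|_3^3\ge\|v\|_3^3/4$.

We have $D_\xi z_i=\tilde z_i-z_i^2$, where $\tilde z$ is formed from $D_\xi\xi=GSv$ in the way that $z$ is formed from $\xi=Gv$. In particular, $|\tilde z|\le\|S\||v|$.

Let $z_+$ and $z_-$ be the positive and negative parts of $z$. For $\delta>0$ put

$$\Phi(z)=\sqrt{|z_+|^2+\delta}-\sqrt{|z_-|^2+\delta}.$$

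This function is continuously differentiable, $|\Phi|\le|z|$, and its gradient has length at most $\sqrt2$. Its partial derivatives satisfy $\Phi_i\ge|z_i|/\sqrt{|v|^2+\delta}$. Now

$$0=\mathbb E\operatorname{div}(\Phi(z)\xi)=\mathbb E\Big[\Phi\,Lf+\sum_i\Phi_i\tilde z_i-\sum_i\Phi_iz_i^2\Big].$$

By Cauchy–Schwarz and Lemma 1,

$$\mathbb E\frac{\|z\|_3^3}{\sqrt{|v|^2+\delta}}\le\mathbb E\left[|v|\left(|Lf|+\sqrt2\,\|S\|\right)\right]\le(1+\sqrt2)\sqrt{XY}.$$

Let $\delta\to0$. □

### 2.3 Polytopes with few heavy coordinates

For mixing from a warm start, only the heavy coordinates at typical points matter. Recall that $E_h$ is the set of points with more than $h$ of them.

**Theorem 7.** *In the setting of Theorem 6, for every $h\ge0$,*

$$\operatorname{Var}F\le C(1+h)\,\mathbb E(\|DF\|_x^*)^2+C(k+1)^2\,\pi(E_h)^{1/3}\,\|F\|_\infty^2.$$

*Proof.* We may assume that $\mathbb EF=0$, $|F|\le1$ and $\mathbb E|\nabla F|^2<\infty$. Let $t=C(k+1)\ge1$, with $C$ so large that the spectral gap of $-L$ is at least $1/t$. Put $\varphi=(1-tL)^{-1}F$.

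The resolvent is a Markov operator, so $|\varphi|\le1$. By the spectral theorem, $X_\varphi=\mathbb E|\nabla\varphi|^2$ and $Y_\varphi=\mathbb E(L\varphi)^2$ are at most 1, and

$$t^2Y_\varphi\le\operatorname{Var}F\le2t\langle F,-L\varphi\rangle\le2t\sqrt{X_\varphi\,\mathbb E|\nabla F|^2}.\tag{14}$$

Inequality (8) extends to $\varphi$ by approximation in the graph norm. We now bound its last term.

Fix $R>0$ and a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,R]$, equals 1 on $[2R,\infty)$ and has $|\psi'|\le2/R$. For compactly supported $f$ we have $D_\xi v_j=(Sv)_j-\theta_jv_j^2$. Hence

$$|\operatorname{div}(\psi(|v|)\xi)|\le\left(|Lf|+4\|S\|+4|v|\right)\mathbf 1_{|v|>R}.$$

Since $\mathbf 1_{|v|>R}\le|v|/R$,

$$\mathbb E\langle\nabla\varphi,\psi(|v|)v\rangle=-\mathbb E\left[\varphi\operatorname{div}(\psi(|v|)\xi)\right]\le\frac{5\sqrt{XY}+4X}R.$$

Letting $f\to\varphi$ in the graph norm gives $\mathbb E[|\nabla\varphi|^2\psi(|\nabla\varphi|)]\le9/R$. Therefore

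$$\mathbb E\left[|\nabla\varphi|^2\mathbf 1_{E_h}\right]\le\inf_{R>0}\left(4R^2\pi(E_h)+9/R\right)\le13\,\pi(E_h)^{1/3}.$$

Together with (8) and (14), this gives

$$(\operatorname{Var}F)^2\le C\,\mathbb E|\nabla F|^2\left((1+h)\operatorname{Var}F+t^2\pi(E_h)^{1/3}\right).$$

So either $\operatorname{Var}F\le t^2\pi(E_h)^{1/3}$, or $\operatorname{Var}F\le C(1+h)\,\mathbb E|\nabla F|^2$. □

### 2.4 From geometry to transition probabilities

The following is a version of Lemma 1 of [9] for the Dikin metric, valid in every dimension. The symmetrization in its proof is taken from [9].

**Lemma 4.** *Suppose $x$ and $y$ are joined by a path of Dikin length at most $c/\sqrt n$. Then the absolutely continuous parts of $T_x$ and $T_y$ dominate a common measure of mass $1/44$.*

*Proof.* The vector $(\ln\ell_i)_i$ moves by at most the length of the path. So in the frame at $x$ we have $|y|\le2c/\sqrt n$.

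Let $w$ be uniform in $\mathcal D_0$, and consider the event

$$|w|^2\le r^2\left(1-\frac1{2n}\right),\qquad\sum_iw_i^4\le\frac{10r^4}n,\qquad|D_wV(0)|\le1.$$

It is invariant under $w\mapsto-w$. By (3), its probability is at least $2^{-1/2}-0.3-r^2>1/3$. On this event,

$$\frac{\|w\|_w^2+\|w\|_{-w}^2}2=\sum_i\frac{w_i^2(1+w_i^2)}{(1-w_i^2)^2}\le|w|^2+4\sum_iw_i^4\le r^2\left(1-\frac1{4n}\right).$$

Convexity of $V$ also gives $V(w)\ge V(0)-1$ there. Thus, with probability at least $1/6$, both $|w|^2$ and $\|w\|_w^2$ are at most $r^2(1-\frac1{4n})$, and $V(w)\ge V(0)-1$.

Expanding term by term, each of $\|w-y\|_w^2-\|w\|_w^2$ and $\|w-y\|_y^2-|w|^2$ is at most

$$C\Big(|y|^2+|\langle y,w\rangle|+|y|\Big(\sum_iw_i^4\Big)^{1/2}\Big).$$

By (3), this has expectation $O(c/n)$. For small $c$, it exceeds $r^2/(4n)$ with probability at most $1/24$. For small $c$ we also have $V(y)\ge V(0)-1$.

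It follows that, on at least $1/8$ of $\mathcal D_0$, both transition densities are at least $1/(2e\operatorname{vol}\mathcal D_0)$. Finally, $1/(16e)>1/44$. □

Passing from a Poincaré inequality to a spectral gap through conductance would square the bound. The next lemma avoids this loss. It adapts the chaining argument that turns Hajłasz gradients into upper gradients in analysis on metric spaces [21].

**Lemma 5.** *Let a chain be reversible for a positive density $\pi$ on the interior of $K$. Suppose that $T_x$ and $T_y$ dominate a common measure of mass $\alpha$ whenever $x$ and $y$ are joined by a path of Dikin length at most $\delta$. Suppose also that*

$$\operatorname{Var}F\le\Gamma\,\mathbb E(\|DF\|_x^*)^2+\beta\|F\|_\infty^2$$

*for all bounded locally Lipschitz $F$. Then every bounded Borel function $f$ satisfies*

$$\operatorname{Var}f\le\frac4\alpha\left(1+\frac{4\Gamma}{\delta^2}\right)\mathcal E(f)+\frac{18\beta}\alpha\|f\|_\infty^2.$$

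*Proof.* Define $e\ge0$ by

$$e(x)^2=\frac1\alpha\int(f(z)-f(x))^2\,T_x(dz).$$

Then $\mathbb Ee^2=2\mathcal E(f)/\alpha$ and $e\le2\|f\|_\infty/\sqrt\alpha$. For $x,y$ as in the hypothesis, the triangle inequality in $L^2$ of the common measure gives

$$|f(x)-f(y)|\le e(x)+e(y).$$

Let $\gamma$ be any polygonal path from $y$ to $x$. Cut it at Dikin arc lengths $t,t+\delta,t+2\delta,\dots$, apply the last inequality to each piece, and average over $t\in[0,\delta)$. The result is

$$f(x)-e(x)\le f(y)+e(y)+\frac2\delta\int_\gamma e.$$

Let $F(x)$ be the infimum of the right side over all $y$ and $\gamma$, with the constant path allowed. Then $|F-f|\le e$.

Appending a segment to a path shows that $|F(x')-F(x)|\le\frac2\delta\int_{[x,x']}e$. So $F$ is locally Lipschitz. Lebesgue differentiation along a countable dense set of directions gives $\|DF\|_x^*\le2e(x)/\delta$ almost everywhere.

Now apply the hypothesis to $F$, using $\operatorname{Var}f\le2\mathbb Ee^2+2\operatorname{Var}F$ and $\|F\|_\infty\le3\|f\|_\infty/\sqrt\alpha$. □

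### 2.5 Spectral gap and mixing time

*Proof of Theorem 1.* Theorem 6 with $\mu=0$, together with Lemmas 4 and 5, gives

$$\operatorname{Var}f\le Cn(k+1)\,\mathcal E(f).$$

This is the spectral gap, and (2) gives the warm start bound.

From a point $x_0$, each step moves with probability at least $1/44$, by Lemma 4 with $y=x$. So the first move occurs within $C\ln(2/\epsilon)$ steps, except with probability $\epsilon/2$. The landing point is independent of the time of this move, and its density is at most $22/\operatorname{vol}\mathcal D_{x_0}$. By (4), it is $22(s\sqrt m/r)^n$-warm. □

*Proof of Theorem 2.* Let $k=m-n$. Take a simplex and list one of its facets $k$ times, as $\ell_1,\dots,\ell_k$. Put $F=\frac1k\sum_{i\le k}\ln\ell_i$.

In the frame at any point, a proposal changes $F$ by $\frac1k\sum_{i\le k}(w_i+O(w_i^2))$. Since $|\sum_{i\le k}a_i|^2\le k$, (3) gives

$$\mathbb E\Big(\frac1k\sum_{i\le k}w_i\Big)^2\le\frac{r^2}{nk},\qquad\mathbb E\Big(\frac1k\sum_{i\le k}w_i^2\Big)^2\le\frac{3r^4}{nk}.$$

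Let $f$ be obtained from $F$ by subtracting its median and truncating to $[-1,1]$. Then $\mathcal E(f)\le C/(nk)$.

After scaling, $\ell_1$ has the Beta$(1,n)$ law. This law is nondegenerate for each $n$, and $n\ell_1$ converges to an exponential variable. So $\operatorname{Var}f\ge c$ uniformly in $n$, which bounds the gap.

Now start from the relative density $1+\frac12(f-\mathbb Ef)$, which lies in $[0,2]$. By the spectral theorem, the expectation of $f$ after $t$ steps exceeds $\mathbb Ef$ by at least $\frac12(\operatorname{Var}f-t\,\mathcal E(f))$. This gives the second claim. □

The proof is stable under small perturbations of the constraints. For $n\ge2$, the $k$ copies may therefore be tilted slightly so that every inequality defines a facet.

The exponential weights in Theorem 3 are those of the weighted likelihood bootstrap [19]. Here the density of the maximizer can be computed.

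*Proof of Theorem 3.* Use the slacks as coordinates, so that $K=\{x\ge0:Ax=b\}$, where $A$ has $k=m-n$ orthonormal rows.

A point $x$ is the maximizer for weights $z$ exactly when $z_i=x_iy_i$ for some $y=A^T\lambda>0$. So $(x,\lambda)\mapsto z$ is a bijection onto the positive orthant. In orthonormal coordinates on $\ker A$ and on the row space of $A$, its Jacobian is

$$\Big(\prod_iy_i\Big)\det\left(A\operatorname{diag}(x_i/y_i)A^T\right)=\sum_{|I|=k}\det(A_I)^2\prod_{i\in I}x_i\prod_{i\notin I}y_i.$$

The density of $z$ is $e^{-\langle x,y\rangle}=e^{-\langle b,\lambda\rangle}$, which does not depend on $x$. Integrating out $\lambda$, we find that $x_0$ has density $\sum_Ic_Ig_I(x)$, where $c_I\ge0$ and $g_I=\prod_{i\in I}x_i$.

Each $g_I^{1/k}$ is concave and nonnegative. So the set $\{g_I\ge t^k\max g_I\}$ contains a translate of $(1-t)K$. The mean of $g_I$ over $K$ is therefore at least

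$$\max g_I\int_0^1kt^{k-1}(1-t)^n\,dt=\frac{\max g_I}{\binom{n+k}k}.$$

Summing over $I$ shows that $x_0$ is $\binom mn$-warm. Apply Theorem 1. □

*Proof of Theorem 4.* Each entry of a uniform point has a log-concave tail function and mean $1/p$. It exceeds $2/p$ with probability at most $1/2$. Hence, for an integer $R\ge2$, all entries are at most $R/p$ except with probability $p^22^{-R/2}$. We count the heavy coordinates at such a point $x$.

View rows and columns as the vertices of a complete bipartite graph. The range of $Q$ consists of the arrays $(x_{ij}(y_i-y_j))$, where $y$ is a function on the vertices. Call an edge *strong* if $x_{ij}\ge1/(2p)$. Every vertex has at least $p/(2R)$ strong neighbors.

Choose a maximal set $Z$ of vertices, any two of which have fewer than $p/(16R^2)$ strong neighbors in common. If $Z$ had $4R$ vertices on one side, their strong neighborhoods would cover at least $2p-p/2>p$ vertices on the other. So $|Z|\le8R$.

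Let $Q'$ be the projection onto the arrays for which $y$ vanishes on $Z$, and take a unit vector of this kind. Any vertex $i\notin Z$ is joined to $Z$ by at least $p/(16R^2)$ edge-disjoint strong paths of length two. Each such path contributes at least $y_i^2/(8p^2)$ to the squared norm, so $y_i^2\le128pR^2$. Every diagonal entry of $Q'$ is therefore at most $512R^4/p$.

The matrix $Q-Q'$ is a projection of trace at most $8R$. So if $512R^4/p\le\tau_0/2$, there are at most $h=16R/\tau_0$ heavy coordinates.

Take $R=\lceil C_a\ln n\rceil$. The last condition holds unless $p$ is bounded in terms of $a$, and in that case Theorem 1 suffices. Theorem 7 and Lemmas 4 and 5 then give (2) with

$$\Gamma=CnR,\qquad \beta=Cp^2\left(p^22^{-R/2}\right)^{1/3}.$$

For large enough $C_a$ we have $\beta M^2\le\epsilon^2$, and the theorem follows. □

On this polytope, $px_{11}$ is asymptotically exponential [5]. The argument for Theorem 2, applied to $F=\ln x_{11}$, thus shows that $\Omega(n)$ steps are necessary.

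## 3 Affine algorithm for linear programming

We use the notation of Theorem 5 and the projective map of [9],

$$\gamma(y)=\frac y{1-\mathbf c^Ty},\qquad\gamma^{-1}(x)=\frac x{1+\mathbf c^Tx}.$$

Put $\hat\epsilon=\epsilon\delta/(4n)$, $\hat\Omega=\Omega\cap\{\mathbf c^Ty\le1-\hat\epsilon\}$ and $K=\gamma(\hat\Omega)$. The polytope $K$ is given by $m+2$ inequalities, so $k=m+2-n$. All Dikin ellipsoids below are those of $K$.

## 4 Algorithm

This is the algorithm of [9] with a shorter run. We take the starting ellipsoid to have radius $r$.

---
1. Draw $x$ uniformly from $\mathcal D_0$.
2. Repeat $t$ times: with probability $1/2$, draw $y$ uniformly from $\mathcal D_x$, and replace $x$ by $y$ if $x\in\mathcal D_y$.
3. Return $\gamma^{-1}(x)$.
---

## 5 Analysis

The chain in step 2 is lazy. It is reversible for the distribution $\rho$ whose density is proportional to $\operatorname{vol}\mathcal D_x$, that is, to $e^{-V}$. For this distribution, the curvature of $V$ does the work of Lemma 2.

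**Lemma 6.** *Every bounded locally Lipschitz $F$ satisfies $\operatorname{Var}_\rho F\le(k+2)\,\mathbb E_\rho(\|DF\|_x^*)^2$.*

*Proof.* The Brascamp–Lieb inequality [4] bounds the variance by the expectation of $(DF)^T(D^2V)^{-1}DF$. It therefore suffices to show that $D^2V\succeq H/(k+2)$.

Work in the frame at a point. Let $|w|=1$ and $\sigma_i=|a_i|^2$. Vaidya [22] showed that

$$w^T(D^2V)w\ge\kappa:=\sum_i\sigma_iw_i^2.$$

We have $\sum_iw_i^2=1$, $w_i^2\le\sigma_i\le1$ and $\sum_i(1-\sigma_i)=k$. By Cauchy–Schwarz,

$$1-\kappa=\sum_i(1-\sigma_i)w_i^2\le\Big(k\sum_iw_i^4\Big)^{1/2}\le\sqrt{k\kappa}.$$

Squaring gives $1-2\kappa\le k\kappa$. □

*Proof of Theorem 5.* The transition density of this chain dominates that of the filtered walk, so Lemma 4 applies to it. By Lemmas 5 and 6, its spectral gap is at least $c/(nk)$.

Next we bound the warmness of the start. The gauge of $K$ is $\|x\|_K=\|x\|_{\hat\Omega}-\mathbf c^Tx$. Hence

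$$\hat\epsilon\,\|x\|_\Omega\le\|x\|_K\le4\|x\|_\Omega,$$

and the chord ratio of the origin in $K$ is at most $4s/\hat\epsilon$. We have $\operatorname{vol}\mathcal D_x\ge(1-r)^n\operatorname{vol}\mathcal D_0$ on $\mathcal D_0$, and $\operatorname{vol}\mathcal D_x\le\operatorname{vol}K$ everywhere. So the start is $M$-warm with

$$M\le(1-r)^{-n}\left(\frac{\operatorname{vol}K}{\operatorname{vol}\mathcal D_0}\right)^2.$$

By (4), $\ln M\le Cn\ln((m+2)s/(\epsilon\delta))$. By (2), the final point is within variation distance $\delta/2$ of $\rho$.

It remains to show that most of $\rho$ is nearly optimal. By hypothesis there is $x^*\in K$ with $1+\mathbf c^Tx^*=1/\hat\epsilon$. Put $\lambda=\delta/(4n)$ and $K'=(1-\lambda)K+\lambda x^*$. Since $1+\mathbf c^Tx>0$ on $K$, every $x\in K'$ has $1+\mathbf c^Tx\ge1/\epsilon$. Equivalently, $\mathbf c^T\gamma^{-1}(x)\ge1-\epsilon$.

The homothety from $K$ to $K'$ multiplies each slack by at least $1-\lambda$. It therefore multiplies $\operatorname{vol}\mathcal D_x$ by at least $(1-\lambda)^n$. Thus $\rho(K')\ge(1-\lambda)^{2n}\ge1-\delta/2$. □
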